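# ON THE COMPLEXITY OF THE LARGEST-RADIUS VARIANT OF THE ELZINGA-HEARN ALGORITHM

Claude

*Autonomous unpublished manuscript*

Drezner and Shelah suggested that the Elzinga-Hearn algorithm for the planar 1-center problem add the point giving the largest new radius instead of the farthest point. We prove that this variant needs $\Theta(1/\epsilon)$ iterations in the worst case to reach accuracy $\epsilon$, compared with their $O(\log^2(1/\epsilon))$ bound for the original algorithm. More precisely, the sum of its errors is bounded by an absolute constant, and on compact demand sets the errors can dominate any nonincreasing sequence with a sufficiently small sum.

**Introduction.** The 1-center problem asks for the smallest circle covering $n$ demand points in the plane. It can be solved in linear time [6], but the exchange algorithm of Elzinga and Hearn [4] is much simpler. That algorithm keeps three points and repeatedly brings in the point farthest from their center.

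Drezner and Shelah [3] constructed a problem on which it takes $\Omega(n)$ iterations. They bounded the error after $k$ iterations by $4/(k+2)$, and then showed that $O(\log^2(1/\epsilon))$ iterations give accuracy $\epsilon$. For integer coordinates in $[0,N]$ they deduced that $O(\log^2N)$ iterations give the exact solution. They also proposed bringing in the point that gives the largest new radius, which lowers their general bound from $O(n^3)$ to $O(n^2)$ iterations.

From any given group, the largest-radius rule gains at least as much as the farthest-point rule. Bounds of order $1/k$ that are proved one step at a time, as in [3] and [1], therefore carry over. We show that the logarithmic bounds do not.

* There are problems on which, from the same start, the original algorithm takes two iterations and the variant takes at least $n-4$, with an error of $\Omega(1/n)$ through iteration $n-5$ (Theorem 1).
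* For integer coordinates the variant can take $\Omega(N^{1/3})$ iterations, which is exponential in the number of digits per coordinate (Theorem 2).
* Every nonincreasing sequence with sum at most $1/200$ is a lower bound for the errors on some compact demand set (Theorem 3). On every compact demand set the errors sum to less than $10^4$ (Theorem 4).

We know of no earlier lower bound on the convergence rate of this variant. Jeroslow's exponential example [5] for the analogous simplex rule uses a growing dimension. Canon and Cullum [2] showed that the Frank-Wolfe method can converge slowly, but that method does not reoptimize over the retained points. Siegel and Wojtowytsch [7] showed that integrability characterizes the possible decay rates for gradient flows of convex functions with a minimizer in Hilbert space. Theorems 3 and 4 have the same form as their result.

**The algorithm.** Let $S$ be a compact set of at least three demand points in the plane. Write $r(X)$ for the radius of the smallest circle covering $X$, and let $F^*=r(S)$. This circle is unique, and its center is a convex combination of at most three points of $X$ lying on it.

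*The Largest-Radius Algorithm.*

*Step* (1) Choose a group $I_0$ of three demand points and let $k=0$.

*Step* (2) Let $O_k$ and $r_k$ be the center and radius of the smallest circle covering $I_k$. Let $D_k=\max_{q\in S}|q-O_k|$. Stop if $D_k=r_k$.

*Step* (3) Choose $q\in S$ maximizing $r(I_k\cup\{q\})$.

*Step* (4) Among the groups formed by $q$ and two points of $I_k$, let $I_{k+1}$ be one of largest radius. Increase $k$ by one and return to Step 2.

The original algorithm differs only in Step 3, where it maximizes $|q-O_k|$. In both algorithms the new circle is the smallest one covering $I_k\cup\{q\}$. All our results hold however ties are broken.

As in [3], for $k\ge1$ let
$$R_k=\min_{1\le j\le k}D_j,\qquad \epsilon_k=R_k/r_k-1 .$$
The solution is $\epsilon$-approximate when $\epsilon_k\le\epsilon$. We put $\epsilon_k=0$ once the algorithm has stopped. The errors are nonincreasing. Since $r_k\le F^*\le R_k$, the error $\epsilon_k$ is at least $R_k/F^*-1$, the true relative error of the best of the locations $O_1,\dots,O_k$.

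**The $\Omega(1/\epsilon)$ example.** We first describe a family of examples. Let $t_0,t_1,\dots$ be positive numbers, put $d_k=t_k-t_{k+1}$, and assume that
$$\sum_{k\ge0}t_k\le0.1,\qquad d_k\ge10t_k^2,\qquad d_k\ge d_{k+1}. \tag{1}$$
Identify the plane with the complex numbers, and let $x\cdot y$ denote the real scalar product. Starting from $u_0=1$ and $c_0=0$, define
$$v_k=it_ku_k,\qquad u_{k+1}=u_k+v_k,\qquad c_{k+1}=c_k+(-1)^kv_k,\qquad p_k=c_k+(-1)^ku_k .$$
Then
$$p_{k+1}=c_k-(-1)^ku_k,\qquad p_{k+2}=p_k+2(-1)^kv_k. \tag{2}$$

Let $C_k$ be the circle with diameter $p_kp_{k+1}$. Its center is $c_k$, and its radius $\rho_k=|u_k|$ satisfies $\rho_{k+1}^2=\rho_k^2(1+t_k^2)$. The triangle $p_kp_{k+1}p_{k+2}$ has a right angle at $p_k$, so $C_{k+1}$ also passes through $p_k$. Thus each hypotenuse is a leg of the next triangle, as in the spiral of Theodorus.

By (1), the limits $u=\lim u_k$ and $c=\lim c_k$ exist, and
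$$1\le\rho_k\le|u|<1.01,\qquad 0\le\arg u_k\le0.1 .$$
The demand points will be taken from the compact set
$$T=\{p_0,p_1,\dots\}\cup\{c\pm u,\ c\pm iu\}.$$

Call a nonzero vector *upward* if its argument is within $0.1$ of $\pi/2$. Sums of upward vectors are upward, and the cosine of the angle between two of them is at least $0.98$. The vectors $v_k$ and $iu$ are upward. So is
$$w_k=v_k-v_{k+1}=iu_k(d_k-it_kt_{k+1}),$$
because $t_kt_{k+1}/d_k\le0.1$. Also $|w_k|\ge d_k$.

Put $W_k=w_k+w_{k+2}+\cdots$. Then $W_k$ is upward and
$$c_{k+2}-c_k=(-1)^kw_k,\qquad c-c_k=(-1)^kW_k,\qquad W_k+W_{k+1}=v_k. \tag{3}$$
The last condition of (1) gives $d_k+d_{k+2}+\cdots\ge t_k/2$. Taking imaginary parts for the lower bound, and using $|W_k|\le|v_k|$ for the upper bound, we get
$$0.49t_k\le|W_k|\le1.01t_k. \tag{4}$$

We say that $p_{k+2},p_{k+4},\dots$ and the two points $c+(-1)^ku$, $c+(-1)^kiu$ are *ahead of* $p_k$. If $x$ is one of these, then by (2) the vector $(-1)^k(x-p_k)$ is the sum of $2v_k$, possibly other upward vectors, and possibly $(i-1)u$. All these terms have arguments in $[\pi/2-0.1,\ 3\pi/4+0.1]$, an interval shorter than $\pi/3$. Hence, for every upward $w$,
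$$(-1)^k(x-p_k)\cdot w\ge\tfrac12|x-p_k|\,|w|,\qquad |x-p_k|\ge2t_k. \tag{5}$$

Let $H_k=\{p_0,\dots,p_{k+1}\}$ and $P_k(x)=|x-c_k|^2-\rho_k^2$. The next lemma implies that any two consecutive circles together cover $T$. This is why no single point can give a large gain.

LEMMA 1. (a) *$C_k$ covers $H_k$.* (b) *If $x$ is ahead of $p_{k+1}$, then $P_k(x)\le-d_k|x-p_{k+1}|$.*

PROOF. If $C_j$ and $C_k$ both pass through a point $p$, then
$$P_j(x)-P_k(x)=2(x-p)\cdot(c_k-c_j). \tag{6}$$

(a) The point $p_j$ lies on $C_{j-1}$ (if $j\ge1$), $C_j$ and $C_{j+1}$. For $l=j+2,j+4,\dots$ the vector $h=(-1)^l(p_l-p_j)$ is upward. Using (6) with $p=p_l$,
$$P_{l-1}(p_j)-P_l(p_j)=2h\cdot v_{l-1}>0,\qquad P_{l-1}(p_j)-P_{l+1}(p_j)=2h\cdot w_{l-1}>0 .$$
Induction on $l$ gives $P_k(p_j)\le0$ for all $k\ge j-1$.

(b) By (6) with $p=p_{k+1}$, and by (5),
$$P_{k+2}(x)-P_k(x)=2(-1)^{k+1}(x-p_{k+1})\cdot w_k\ge d_k|x-p_{k+1}| .$$
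It remains to show that $P_{k+2}(x)\le0$. If $x=p_j$, the same inequality shows that $P_k(x),P_{k+2}(x),\dots$ increases until it reaches $P_{j-1}(p_j)=0$. Otherwise this sequence increases throughout, and its limit is $|x-c|^2-|u|^2=0$. ∎

Letting $k\to\infty$ in (a), we see that the circle with center $c$ and radius $|u|$ covers $T$. Therefore $F^*=|u|$ for every demand set $S\subseteq T$ containing $c\pm iu$.

LEMMA 2. *Let $k\ge0$, $x\in T$, and $\emptyset\ne X\subseteq H_k\cup\{x\}$. If $X$ contains both $p_{k+1}$ and $p_{k+2}$, then $r(X)=\rho_{k+1}$. Otherwise*
$$r(X)^2\le\rho_{k+1}^2-2t_{k+2}^3. \tag{7}$$

PROOF. In the first situation $C_{k+1}$ covers $X$, and $X$ contains the ends of a diameter. For the second, note that $r(X)\le\rho_k$ implies (7), since $\rho_{k+1}^2-\rho_k^2\ge t_k^2$. There are three cases.

*Case* a. $X\subseteq H_k$, or $x$ is ahead of $p_{k+1}$. Then $C_k$ covers $X$ by Lemma 1.

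*Case* b. $x=p_{k+2}$ and $p_{k+1}\notin X$. If $k\ge1$, then $C_{k-1}$ covers $X$ by Lemma 1. If $k=0$, then $r(X)\le t_0$.

*Case* c. $x$ is ahead of $p_{k+2}$. Put $\ell=|x-p_{k+2}|$. Lemma 1 gives $P_{k+1}(x)\le-d_{k+1}\ell$. By (5) we have $\ell\ge2t_{k+2}$, so
$$|x-p_k|\le\ell+2.02t_k\le2.01\,\ell\,t_k/t_{k+2}.$$
Hence, by (6),
$$P_k(x)-P_{k+1}(x)\le2|x-p_k|\,|v_k|\le5\ell\,t_k^2/t_{k+2}.$$
Let $s=d_{k+1}t_{k+2}/(5t_k^2)$, so that $0<s<1$. The function $Q=sP_k+(1-s)P_{k+1}$ is nonpositive at $x$, and by Lemma 1 also on $H_k$. It has the form $Q(z)=|z-o|^2-\rho^2$. Therefore
$$r(X)^2\le\rho^2=-Q(o)\le s\rho_k^2+(1-s)\rho_{k+1}^2\le\rho_{k+1}^2-st_k^2 .$$
Finally, $st_k^2=d_{k+1}t_{k+2}/5\ge2t_{k+2}^3$ by (1). ∎

For $m\ge3$ let $S_m=\{p_0,\dots,p_m,\ c+iu,\ c-iu\}$.

LEMMA 3. *Let $S$ be compact with $S_m\subseteq S\subseteq T$, and let $I_0=\{p_0,p_1,p_2\}$. For $0\le k\le m-2$ the largest-radius algorithm has*
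$$O_k=c_{k+1},\qquad r_k=\rho_{k+1},\qquad D_k\ge(1+0.4t_{k+1})F^* .$$

PROOF. We show by induction that
$$\{p_{k+1},p_{k+2}\}\subseteq I_k\subseteq H_{k+1}. \tag{8}$$
This determines $O_k$ and $r_k$ by Lemma 1. Suppose that (8) holds and $k+3\le m$. Adding $p_{k+3}$ gives radius $\rho_{k+2}>r_k$, so the algorithm continues and $r(I_{k+1})\ge\rho_{k+2}$. By Lemma 2, $I_{k+1}$ contains $p_{k+2}$ and $p_{k+3}$. The latter must be the entering point, which proves (8) for $k+1$.

By (3) and (4), the distance from $c_j$ to the demand point $c+(-1)^jiu$ is
$$|iu+W_j|\ge|u|+0.98|W_j|\ge(1+0.4t_j)|u| .$$
Taking $j=k+1$ gives the bound on $D_k$. ∎

Note that the same proof applies if no point is ever dropped from the group. Keeping more points does not remove the slow convergence.

We now make the choice
$$t_k=\frac1{10m}\Bigl(1-\frac1m\Bigr)^k. \tag{9}$$
Here $d_k=t_k/m$, so (1) holds. Also $t_k\ge1/(40m)$ for $k\le m$.

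THEOREM 1. *Consider the $n=m+3$ demand points $S_m$ given by (9), with $I_0=\{p_0,p_1,p_2\}$. For $1\le k\le m-2$ the largest-radius algorithm has*
$$\frac{R_k}{F^*}-1\ge\frac1{100m},\qquad \frac{F^*}{r_k}-1\ge\frac1{7000m}. \tag{10}$$
*In particular it takes at least $n-4$ iterations. For all sufficiently large $m$, the original algorithm takes two iterations from the same start.*

PROOF. The first inequality follows from Lemma 3. The second follows from $r_k(F^*+r_k)<2.05$ and
$$|u|^2-\rho_{k+1}^2\ge\sum_{j>k}t_j^2\ge\frac m2\,t_{k+1}^2\ge\frac1{3200m}.$$

Now consider the original algorithm. By (3), $p_j-c=(-1)^j(u_j-W_j)$. For every upward $W$ we therefore have
$$|(p_j-c)\cdot W|\le(1.01\sin0.2+0.101)|W|<0.98|W|\le iu\cdot W .$$
Since $|p_j-c|\le|u|$, the unique demand point farthest from $c+W$ is $c-iu$, and the unique one farthest from $c-W$ is $c+iu$.

We have $O_0=c+W_1$, so the first iteration brings in $c-iu$. Put $\xi=c-O_1$. It suffices to prove that $\xi$ is upward. The second iteration then brings in $c+iu$ and reaches the radius $F^*$.

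By Lemma 1, $C_2$ covers $I_0$ and $c-iu$. All four points are thus within $\rho_2$ of $O_1$. For the point $c-iu$ this gives
$$\xi\cdot iu/|u|\ge|u|-\rho_2\ge1/(7000m). \tag{11}$$
For the points $p_1,p_2=c_1\mp u_1$ it gives
$$2|(O_1-c_1)\cdot u_1|\le\rho_2^2-\rho_1^2=O(m^{-2}). \tag{12}$$

By (9), $w_k=z_kv_k$ with $z_k=1/m-it_{k+1}$. Consequently
$$w_k-w_{k+1}=z_k^2v_k-id_{k+1}v_{k+1}=O(t_k/m^2).$$
Summing over odd $k$ gives $W_1-W_2=O(m^{-2})$, so $W_1=v_1/2+O(m^{-2})$ by (3). Since $v_1\cdot u_1=0$ and $\xi=-W_1-(O_1-c_1)$, inequality (12) yields $\xi\cdot u_1=O(m^{-2})$.

Thus $\xi=\lambda iu_1+O(m^{-2})$ for a real $\lambda$. By (11), $\lambda$ is at least a positive constant times $1/m$ for large $m$. The argument of $iu_1$ tends to $\pi/2$, so $\xi$ is upward for large $m$. ∎

The second inequality of (10) shows that the rule is slow even in the radius, the quantity it maximizes at each step.

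**Integer coordinates.** The slack in (7) allows us to round the example.

THEOREM 2. *For all sufficiently large $N$ there are demand points with integer coordinates in $[0,N]$, and a starting group, for which the largest-radius algorithm takes at least $N^{1/3}/145-3$ iterations.*

PROOF. Use (9) and let $\eta=10^{-6}m^{-3}$. For $k+2\le m$, inequality (7) implies
$$r(X)\le\rho_{k+1}-t_{k+2}^3/1.01<\rho_{k+1}-2\eta. \tag{13}$$
Let $S'$ be a finite set with a map $f$ onto $S_m$ that moves each point by at most $\eta$. Then $|r(X)-r(f(X))|\le\eta$ for nonempty $X\subseteq S'$.

Run the algorithm on $S'$. Suppose that (8) holds with $f(I_k)$ in place of $I_k$, and that $k+3\le m$. Adding a preimage of $p_{k+3}$ gives a radius of at least $\rho_{k+2}-\eta>\rho_{k+1}+\eta\ge r_k$. So the algorithm continues, and $r(f(I_{k+1}))\ge\rho_{k+2}-2\eta$. By Lemma 2 and (13), relation (8) holds for $f(I_{k+1})$. Starting from preimages of $p_0,p_1,p_2$, the algorithm therefore takes at least $m-2$ iterations.

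Take $m=\lfloor N^{1/3}/145\rfloor$. Enlarge $S_m$ by the factor $N/3$, move its center to $(N/2,N/2)$, and round the coordinates to the nearest integers. They lie in $[0,N]$. In the original scale, each point moves by less than $3/N\le\eta$. The points remain distinct, since their mutual distances were at least $1/(20m)$. ∎

Note that a uniformly random starting group can still require $\Omega(n)$ iterations in expectation. Add to $S_m$ another $m$ points within $\eta$ of $p_0$, and let $f$ send them to $p_0$. With probability tending to $1/8$ we have $f(I_0)=\{p_0\}$. Now $|p_1-p_0|=2$. Points ahead of $p_0$ are within $1.7$ of $p_0$. Points $x$ ahead of $p_1$ lie in $C_0$, so $|x-p_0|^2\le4-|x-p_1|^2\le4-4t_1^2$. Since $t_1^2/2>2\eta$, it follows that $f(I_1)=\{p_0,p_1\}$. The induction above then applies, beginning with the case $k=0$ of Lemma 2.

**Prescribed errors.** Other choices of $t_k$ produce any summable rate. As in [7, Lemma 2.6], we dominate the given sequence by a mixture of exponentials.

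THEOREM 3. *Let $a_1\ge a_2\ge\dots\ge0$ with $\sum a_k\le1/200$. There are a compact demand set and a starting group for which the largest-radius algorithm has*
$$\epsilon_k\ge R_k/F^*-1\ge a_k\qquad\text{for all }k\ge1 .$$
*For each $K\ge1$, a subset of $K+5$ points gives these inequalities for $k\le K$.*

PROOF. We may assume $a_1>0$. For $j\ge1$ put $\beta_j=10(a_j-a_{j+1})$ and $x_j=j/(j+1)$. Define
$$t_k=\sum_{j\ge1}\beta_jx_j^k .$$
Then
$$\sum_{k\ge0}t_k=\sum_j(j+1)\beta_j\le20\sum_ja_j\le0.1 .$$
The differences $d_k=\sum_j\beta_j(1-x_j)x_j^k$ decrease with $k$. By the Cauchy-Schwarz inequality,
$$t_k^2\le d_k\sum_j\frac{\beta_jx_j^k}{1-x_j}\le0.1\,d_k .$$
Thus (1) holds. For $j\ge k$ we have $x_j^{k+1}\ge x_j^{j+1}\ge1/4$, and therefore $t_{k+1}\ge2.5a_k$. Now apply Lemma 3 to $T$, or to $S_{K+2}$. ∎

**A matching bound.** We now show that summability cannot be dropped from Theorem 3. The idea is that a small gain confines all demand points so tightly that later groups must turn in order to increase the radius substantially. The directions they use up cannot be used again.

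Consider any run of the largest-radius algorithm on a compact set, scaled so that $F^*=1$. Below, $k$ and $l$ are positive indices at which the algorithm does not stop. Define
$$g_k=r_{k+1}^2-r_k^2,\qquad G_k=1-r_k^2,\qquad E_k(x)=|x-O_k|^2-r_k^2 .$$
Every point of the plane is at distance at least 1 from some demand point. Hence $D_k\ge1$ and $r_k\ge r_1\ge1/2$. Also $D_k\le2$, since $O_k$ is in the convex hull of $S$.

Write $O_k=\sum\lambda_jb_j$ as a convex combination of points of $I_k$ on the current circle, numbered so that $\lambda_1\ge1/3$. Let $L_k$ be the line through $O_k$ and $b_1$, and put
$$\theta_k=\sum_j\lambda_j\operatorname{dist}(b_j,L_k)\le1 .$$

LEMMA 4. *For every $q\in S$,*
$$E_k(q)\le5\sqrt{g_k},\qquad E_k(q)\le9g_k+2\sqrt{g_k}\,\operatorname{dist}(q,L_k).$$
*Moreover, $\theta_kG_k\le17g_k$.*

PROOF. Take $O_k$ as the origin and write $g=g_k$. Let $y$ be the center of the smallest circle covering $I_k\cup\{q\}$. By Step 3 its radius is at most $r_{k+1}$, so
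$$E_k(x)\le g-|y|^2+2x\cdot y\qquad(x\in I_k\cup\{q\}). \tag{14}$$
Averaging over the $b_j$ gives $|y|^2\le g$. Hence $E_k(q)\le g+4\sqrt g\le5\sqrt g$.

By (14), each $b_j\cdot y$ is at least $-g/2$, and their weighted mean is zero. It follows that $\sum\lambda_j|b_j\cdot y|\le g$. Since $\lambda_1\ge1/3$, it also follows that $|b_1\cdot y|\le g$. Let $y'$ and $y''$ be the components of $y$ parallel and perpendicular to $L_k$. Then
$$|y'|\le g/r_k\le2g,\qquad \theta_k|y''|\le\sum\lambda_j|b_j\cdot y|+r_k|y'|\le2g .$$
Substituting in (14),
$$E_k(q)\le9g+2|y''|\operatorname{dist}(q,L_k). \tag{15}$$
This proves the second inequality, as $|y''|\le\sqrt g$. For the last one, take $q$ farthest from $O_k$, so that $E_k(q)\ge G_k$, and multiply (15) by $\theta_k$. ∎

Apply the first inequality of Lemma 4 to a farthest point. It gives $G_k\le D_k^2-r_k^2\le5\sqrt{g_k}$. Thus $G_{k+1}\le G_k-G_k^2/25$, and $1/G_k$ grows by at least $1/25$ per iteration. Since also $\epsilon_k\le2(D_k^2-r_k^2)$, we obtain
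$$G_k\le25/k,\qquad \epsilon_k\le10\sqrt{g_k}. \tag{16}$$

LEMMA 5. *Let $k<l$, and let $\alpha_{kl}\in[0,\pi/2]$ be the angle between $L_k$ and $L_l$. Then*
$$r_l^2-r_k^2\le10g_k+2\sqrt{g_k}\,(\theta_l+\alpha_{kl}).$$

PROOF. Let $b_j,\lambda_j$ be the points and weights of iteration $l$, and put $\Delta=|O_l-O_k|$. Then
$$\sum\lambda_jE_k(b_j)=r_l^2-r_k^2+\Delta^2,\qquad \operatorname{dist}(b_j,L_k)\le\Delta+\operatorname{dist}(b_j,L_l)+\alpha_{kl}.$$
Average the second inequality of Lemma 4 over the $b_j$, and use $2\sqrt{g_k}\,\Delta\le g_k+\Delta^2$. ∎

The gains need not be monotone. The next lemma selects iterations at which Lemma 5 forces a turn.

LEMMA 6. *Let $a,\delta>0$, let $h\ge\delta/a$ be an integer, and let $\gamma_1,\dots,\gamma_{2h}\ge a^2$. Then $\gamma_j+\dots+\gamma_{2h}\ge\delta\sqrt{\gamma_j}$ for some $j$.*

PROOF. Put $s_j=\gamma_j+\dots+\gamma_{2h}$, and suppose that $\gamma_j>s_j^2/\delta^2$ for all $j$. For $j\le h$,
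$$\frac1{s_{j+1}}-\frac1{s_j}=\frac{\gamma_j}{s_js_{j+1}}>\frac1{\delta^2}.$$
Hence $s_{h+1}<\delta^2/h\le ha^2$. But $s_{h+1}$ is a sum of $h$ terms, each at least $a^2$. ∎

THEOREM 4. *For every compact demand set in the plane and every starting group, the errors of the largest-radius algorithm satisfy $\sum_{k\ge1}\epsilon_k<10^4$.*

PROOF. For each $M=1,2,4,\dots$ with $\epsilon_{2M}>0$, consider the block of iterations $M\le k<2M$. Put
$$a_M=\epsilon_{2M}/10,\qquad \delta_M=20M^{-1/3},\qquad h=\lceil\delta_M/a_M\rceil .$$
By (16), every gain in the block is at least $a_M^2$. In particular $a_M\le\sqrt{G_M}\le\delta_M$, so $h\le2\delta_M/a_M$. The block therefore contains at least $Ma_M/(4\delta_M)-1$ disjoint runs of $2h$ consecutive iterations. In each run, mark one iteration supplied by Lemma 6.

Let $k$ be marked in block $M$. The gains from $k$ to the end of its run total at least $\delta_M\sqrt{g_k}$, so $\delta_M\sqrt{g_k}\le G_k\le25/M$. Together with Lemma 4 this gives
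$$\sqrt{g_k}\le\frac{25}{M\delta_M}\le\frac{\delta_M}{16},\qquad \theta_k\le\frac{17G_k}{\delta_M^2}\le\frac{425}{M\delta_M^2}\le\frac{\delta_M}{16}. \tag{17}$$

Let $l>k$ be any other marked iteration, in the same or a later block. It lies beyond the run of $k$, so $r_l^2-r_k^2\ge\delta_M\sqrt{g_k}$. Since $\delta_M$ decreases with $M$, (17) also gives $\theta_l\le\delta_M/16$. By Lemma 5,
$$\delta_M\le10\sqrt{g_k}+2\theta_l+2\alpha_{kl}\le\tfrac34\delta_M+2\alpha_{kl}.$$
Thus $\alpha_{kl}\ge\delta_M/8$.

The directions of lines form a circle of length $\pi$. To each marked $k$ in block $M$ assign the open arc of length $\delta_M/8$ centered at the direction of $L_k$. By the last inequality, all these arcs are disjoint. Hence
$$\sum_M\Bigl(\frac{Ma_M}{4}-\delta_M\Bigr)\le8\pi .$$
Since $\sum_M\delta_M<97$,
$$\sum_{k\ge2}\epsilon_k\le\sum_M2M\epsilon_{2M}\le80(8\pi+97)<9800 .$$
Finally, $\epsilon_1\le3$. ∎

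THEOREM 5. *Over finite demand sets in the plane and all starting groups, the worst-case number of iterations that the largest-radius algorithm needs to reach an $\epsilon$-approximate solution is $\Theta(1/\epsilon)$ as $\epsilon\to0$.*

PROOF. The errors are nonincreasing, so Theorem 4 gives $k\epsilon_k<10^4$. Theorem 1 with $m=\lceil1/(100\epsilon)\rceil-1$ gives a problem requiring at least $1/(100\epsilon)-2$ iterations. ∎

Theorems 3 and 4 also locate the threshold for a single compact demand set. For every $\sigma>0$, the errors can stay above a positive multiple of $1/(k\log^{1+\sigma}k)$ for all large $k$. They cannot stay above a positive multiple of $1/(k\log k)$.

We have not determined the worst case as a function of $n$ alone. It lies between the $n-4$ iterations of Theorem 1 and the $O(n^2)$ bound of [3].
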